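\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem*{thm*}{Theorem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\C}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Meromorphic functions in random matrices]{Non-commutative meromorphic
functions in random matrices: determinants and eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

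\begin{abstract}
Independent GUE matrices converge strongly to a tuple $s$ of free
semi-circular elements. Strong convergence survives bounded inverses and
uniform limits, but it controls neither determinants nor the eigenvalue
distributions of non-normal matrices.

We consider expressions built by sums, products and inverses from free
holomorphic functions which are bounded on a polynomial polyhedron containing
$s$. The inverses only have to exist at $s$ as unbounded operators. For GUE
matrices, we prove that the eigenvalue distribution of every such square
expression converges almost surely to the Brown measure of its value at $s$.
If this value is injective, the normalized determinants converge to its
Fuglede--Kadison determinant, which is finite and non-zero. Both results hold
in probability for Hermitian random matrices which converge strongly to $s$ and
whose densities satisfy a gradient bound. The main step is a \L ojasiewicz
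inequality for free holomorphic functions at $s$, together with a random matrix
version which is uniform in the dimension.
\end{abstract}

\maketitle

\section{Introduction}

Voiculescu \cite{Voi91} proved that $m$ independent $n\times n$ GUE matrices
converge in distribution to a tuple $s=(s_1,\dots,s_m)$ of free standard
semi-circular elements. Haagerup and Thorbj\o rnsen \cite{HT05} showed that the
convergence is almost surely \emph{strong}: both the normalized trace and the
norm of every polynomial converge. Anderson \cite{And13} extended this to
Wigner matrices, and Skoufranis \cite{Sko15} and Pisier \cite{Pis16} showed
that strong convergence is preserved by reduced free products.

Yin \cite{Yin17} proved that polynomials can be replaced by rational
expressions, provided that all inverses are bounded at the limit. His paper
ends with two questions. The first is whether inverses can be taken when only
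the distribution converges; he shows that one small eigenvalue can spoil the
limit. The second is whether one can go beyond rational functions, to
non-commutative analytic functions. We treat analytic functions and their
inverses together, by controlling the small singular values.

For polynomials and rational functions much is now known. A matrix of
polynomials in $s$ has integer rank, and the mass of its non-zero singular
values below $\eta$ is at most a power of $\eta$ \cite{SS15}; see also
\cite{Lin93,MSY18,BM20}. Spectral distributions of self-adjoint rational
expressions converge even if the limit is unbounded \cite{CMMPY}. For
non-normal polynomials, convergence of the eigenvalues to the Brown measure was
proved for Ginibre matrices by Cook, Guionnet and Husson \cite{CGH22} in degree
two and by Han \cite{Han26a} in general. It was proved for GUE matrices by
Collins, Kitagawa, Miyagawa, Yuan and Zhong \cite{CKMYZ}, and for non-Gaussian
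entries with bounded densities by Han \cite{Han26b}.

For analytic functions, the results that we know concern norms, ranks and
algebraic structure. Augat, Martin and Shamovich \cite{AMS25} constructed skew
fields of non-commutative meromorphic functions and extended the theorem of
Haagerup and Thorbj\o rnsen to that setting. Such skew fields are studied
inside algebras of affiliated operators in \cite{AMTS26}. The proof of the
strong Atiyah conjecture for torsion-free hyperbolic groups by Bunina,
Miasnikov and Muliarchyk \cite{BMM26} extends to exponentially decaying
coefficients. Results on eigenvalues cannot be obtained from the polynomial
case by approximation, since determinants and eigenvalue distributions are
unstable under perturbations of small norm.

We use the free holomorphic functions of Agler and McCarthy \cite{AM15}. For a
matrix $\delta$ of non-commutative polynomials, the polyhedron $G_\delta$ is
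the set of $m$-tuples $Z$ of square matrices, of any size, with
$\|\delta(Z)\|<1$. An \emph{nc function} on $G_\delta$ assigns to each $Z$ a
matrix of the same size and respects direct sums and similarities. Let
$(\cM,\tau)$ be the von Neumann algebra generated by $s$, and let $\cU$ be its
algebra of affiliated operators.

\begin{defn}
A function is \emph{holomorphic at $s$} if it is a bounded nc function on some
$G_\delta$ with $\|\delta(s)\|<1$. A \emph{meromorphic expression} $r$ is built
from matrices of such functions by finitely many sums, products and inverses.
It is \emph{defined at $s$} if all these inverses exist at $s$ as matrices over
$\cU$.
\end{defn}

The value $f(s)\in\cM$ of a holomorphic function is explained in Section 2.
Examples are the power series $\sum a_wx^w$ with $\sum|a_w|R^{|w|}<\infty$ for
some $R>2$. The polyhedron need not contain $0$: the function
$\log(x_1^2+x_2^2)$ is holomorphic at $s$, with $\delta=(x_1^2+x_2^2-3)/2.9$.
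We will see that a scalar expression is defined at $s$ as soon as it never
inverts the zero operator.

Strong convergence alone cannot control determinants, so we assume some
randomness. We give the space of Hermitian matrices the inner product
$\Tr(XY)$. The symbol $\|\cdot\|$ always denotes the operator norm.

\begin{defn}
Let $X^{(n)}$ be a random $m$-tuple of complex Hermitian $n\times n$ matrices
for each $n$. We call $(X^{(n)})$ a \emph{smooth model} if $X^{(n)}$ converges
strongly to $s$ almost surely, and $X^{(n)}$ has a density $\rho_n\in W^{1,1}$
whose partial gradients satisfy
\begin{equation}\label{eq:smooth}
\sup_n\ \frac1n\sum_{j=1}^m\int\|\nabla_j\rho_n(X)\|\,dX<\infty .
\end{equation}
\end{defn}

For a $k\times k$ matrix $Y$ over $\cU$ or over $M_n(\C)$, let $\nu_Y$ be the
distribution of $|Y|$ with respect to the normalized trace. If $\log^+$ is
$\nu_Y$-integrable, the \emph{Fuglede--Kadison determinant} of $Y$ is
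$\Delta(Y)=\exp\int\log t\,d\nu_Y(t)$. Its \emph{Brown measure} is the
probability measure $\mu$ on $\C$ with
$\int\log|\zeta-z|\,d\mu(\zeta)=\log\Delta(Y-z)$ for all $z$; see \cite{HS07}.
Our main theorem is the following.

\begin{thm*}
Let $r$ be a $k\times k$ meromorphic expression which is defined at $s$. Then
$r(s)$ lies in $L^p$ for some $p>0$, and for every smooth model the following
hold.
\begin{enumerate}
\item Almost surely, $r(X^{(n)})$ is defined for all large $n$.
\item If $r(s)$ is injective, then $0<\Delta(r(s))<\infty$ and
\[
|\det r(X^{(n)})|^{1/(kn)}\longrightarrow\Delta(r(s)).
\]
\item The empirical eigenvalue distribution of $r(X^{(n)})$ converges weakly to
the Brown measure of $r(s)$.
\end{enumerate}
The limits in (2) and (3) hold in probability. For independent GUE matrices
they hold almost surely.
\end{thm*}

Behind this is a \L ojasiewicz inequality (Theorem \ref{thm:loj}). Let $F$ be a
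square matrix of functions holomorphic at $s$, with $F(s)$ injective. Then
there are constants $C$ and $\ell$ such that
\[
\nu_{F(s)}([0,\eta])\leqslant C\eta^{1/\ell},\qquad
\mathbb{E}\big[\one_{\{X^{(n)}\in\cO\}}\,\nu_{F(X^{(n)})}([0,\eta])\big]
\leqslant C\eta^{1/(2\ell)}
\]
for all $\eta>0$ and all $n$. Here $(X^{(n)})$ is a given smooth model and
$\cO$ is a neighborhood of $s$ for strong convergence.

In one variable, the first inequality holds because an analytic function has
finitely many zeros on a compact interval, counted with multiplicity. In
Section 2 we prove a substitute for this fact. We represent $F$ by a linear
pencil with infinite-dimensional coefficients, and show that the pencil is
block triangular with finitely many diagonal blocks, each of which has only
``simple zeros''. In Section 3 we estimate such a block by one integration by
parts. Strong convergence is not available for general operator coefficients,
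so the passage of this decomposition from $s$ to matrices needs an argument.
It comes from the stability of strong convergence under free products, which
lets us join a matrix tuple to $s$ by a path that stays near $s$.

The following corollary gives concrete examples.

\begin{cor}
Let $h$ be an absolutely continuous probability density on $\mathbb{R}$ with
mean $0$, variance $1$ and $\int(t^4+|h'/h|^4)h\,dt<\infty$. Let the diagonal
entries of $\sqrt n\,X_j^{(n)}$, and the real and imaginary parts of the upper
entries of $\sqrt{2n}\,X_j^{(n)}$, be taken from one infinite array of
independent variables with density $h$. Then $(X^{(n)})$ is a smooth model, so
the Theorem applies to it.
\end{cor}

Indeed, strong convergence is \cite{And13}. The matrix
$n^{-1/2}\nabla_j\rho_n/\rho_n$ is a Wigner matrix whose entries are centered
and have bounded fourth moments, so its expected norm is $O(\sqrt n)$ by
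\cite{Lat05}. Gaussian $h$ gives the GUE. Ginibre matrices and their adjoints
are included by writing them as $(X_1\pm iX_2)/\sqrt2$. For example, the
eigenvalue distribution of $e^{X_1}e^{X_2}-e^{X_1+X_2}$ converges almost surely
for GUE matrices.

\section{Holomorphic functions and their triangular structure}

A \emph{tuple} $y$ will mean $m$ self-adjoint elements of a von Neumann algebra
with a faithful normal tracial state $\tau$. For $n\times n$ matrices, $\tau$
is the normalized trace $\tr_n$. A \emph{neighborhood} of $s$ consists of all
tuples $y$ with
\[
|\tau(P(y))-\tau(P(s))|<\varepsilon,\qquad
\big|\|P(y)\|-\|P(s)\|\big|<\varepsilon
\]
for $P$ in a given finite set of polynomials containing the variables. A
property holds \emph{near $s$} if it holds on some neighborhood. Equivalently,
it holds eventually along every sequence which converges strongly to $s$.
Recall that strong convergence implies convergence of the norms of polynomials
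with finite matrix coefficients \cite[Proposition 7.3]{Mal12}.

We will work with operators whose coefficients act between separable Hilbert
spaces. We write $\Tr_\tau=\Tr\otimes\tau$, $\|Y\|_2^2=\Tr_\tau(Y^*Y)$ and
\[
N_Y(\eta)=\Tr_\tau\one_{[0,\eta]}(|Y|).
\]
This is the largest trace of a projection $p$ with $\|Yp\|\leqslant\eta$. We
write $\dim_\tau$ for the trace of the projection onto a subspace. Over
$M_n(\C)$ it is the usual dimension divided by $n$. A coefficient $A$ is
identified with $A\otimes1$.

\begin{defn}
A \emph{pencil} is an expression $L(y)=A_0+\sum_{j=1}^mA_j\otimes y_j$ with
bounded operators $A_j\colon\cE\to\cF$. The pencil $L^*$ has the coefficients
$A_j^*$. We call $L$ \emph{left Fredholm} if there are a finite rank projection
$K$ on $\cE$ and $c>0$ such that
\begin{equation}\label{eq:fred}
L(y)^*L(y)+K\geqslant c\qquad\text{for all $y$ near $s$.}
\end{equation}
We call $L$ \emph{full} if, in addition, $L(s)$ is injective and has dense
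range. We call $L$ \emph{singular} if $L(s)$ is not bounded below.
\end{defn}

The restriction of a left Fredholm pencil to a closed subspace of $\cE$ is left
Fredholm. By (\ref{eq:fred}), the range of $\one_{[0,c)}(L(y)^*L(y))$ meets
$\ker K$ trivially, so
\begin{equation}\label{eq:finite}
\Tr_\tau\one_{[0,c)}(L(y)^*L(y))\leqslant\rank K .
\end{equation}

Let $F$ be a $k\times k'$ matrix of functions holomorphic at $s$. We apply the
realization theorem \cite[Theorem 8.1]{AM15} to each entry and take direct
sums. This gives, on the intersection of the polyhedra,
\begin{equation}\label{eq:real}
F(y)=a+b\,\Theta(y)(1-D\Theta(y))^{-1}b' .
\end{equation}
Here $a,b,b',D$ are constant bounded operators, $\|D\|\leqslant1$, and
$\Theta(y)=\sum_{|w|\leqslant t}\Theta_w\otimes y^w$ is a direct sum of copies
of finitely many polynomials $\delta$ with $\|\delta(s)\|<1$. Near $s$ the
Neumann series converges uniformly, and its terms are $k\times k'$ matrices of
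polynomials. So (\ref{eq:real}) defines $F(y)$ for all tuples near $s$, as a
uniform limit of polynomials. In particular $F(y^{(n)})\to F(s)$ strongly
whenever $y^{(n)}\to s$ strongly. Since $s$ is a strong limit of matrices,
$F(s)$ does not depend on the realization.

\begin{lem}\label{lem:lin}
There is a left Fredholm pencil $L$ such that
$L(y)=\Gamma_1(y)(F(y)\oplus1)\Gamma_2(y)$ near $s$, where $\Gamma_1,\Gamma_2$
and their inverses are uniformly bounded. On matrix tuples near $s$, the
function $F$ is Lipschitz for the operator norm, uniformly in the size.
\end{lem}

\begin{proof}
Let $L(y)$ send $(\xi,(h_w)_{|w|\leqslant t})$ to the vector with components
\[
a\xi+b\sum_w\Theta_wh_w,\qquad h_\emptyset-D\sum_w\Theta_wh_w-b'\xi,\qquad
h_{jw}-y_jh_w\quad(|w|<t).
\]
Then $L(y)=\left(\begin{smallmatrix}a&\beta\\ \beta'&M(y)\end{smallmatrix}\right)$
with constant $\beta,\beta'$. Eliminating the $h_w$ with $w\neq\emptyset$
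reduces $M(y)$ to $1-D\Theta(y)$. Hence $M(y)^{-1}$ exists and is uniformly
bounded near $s$, and $a-\beta M(y)^{-1}\beta'=F(y)$. The Schur complement
formula gives the factorization, and the resolvent identity gives the Lipschitz
bound. Finally, (\ref{eq:fred}) holds with $K$ the projection onto the
coordinate $\xi$.
\end{proof}

Condition (\ref{eq:fred}) restores strong convergence at the bottom of the
spectrum.

\begin{lem}\label{lem:approx}
Let $L$ satisfy (\ref{eq:fred}), and let $g$ be continuous and vanish on
$[c,\infty)$. On a neighborhood of $s$, the function $g(L(y)^*L(y))$ is a
uniform limit of polynomials in $y$ with finite rank coefficients. Hence its
norm tends to $\|g(L(s)^*L(s))\|$ as $y\to s$ strongly.
\end{lem}

\begin{proof}
We have $g(L^*L)=g(L^*L)-g(L^*L+K)$. Approximate $g$ uniformly by a polynomial
$P$ on a large interval. Every term of $P(L^*L)-P(L^*L+K)$ contains $K$.
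\end{proof}

Now we describe the zeros of a pencil. For a unit vector $v\in\cE\otimes\cH$,
let $Q_v$ be the density operator on $\cE$ with $\Tr(Q_vB)=\langle Bv,v\rangle$
for $B\in B(\cE)$. A \emph{null sequence} for $L$ consists of tuples $y^{(n)}$
converging strongly to $s$ and unit vectors $v_n$ with $L(y^{(n)})v_n\to0$. The
tuples may act with any multiplicity. Let $\cZ(L)$ be the set of trace norm
limits of $Q_{v_n}$ along null sequences.

For $Y\in B(\cE)\bar\otimes\cM$ put $\widehat Y=(\mathrm{id}\otimes\tau)(Y)$.
Suppose that $Y_n\geqslant0$, $\Tr_\tau Y_n=1$ and
$\Tr_\tau(Y_nL(s)^*L(s))\to0$. Then $\widehat Y_n=Q_{v_n}$ for a null sequence
with $y^{(n)}=s$, because normal states are vector states in infinite
multiplicity.

We write $\supp Q$ for the closed range of $Q$. For a closed subspace
$\cE'\subseteq\cE$, let $A[\cE']$ be the closed span of
$A_1\cE',\dots,A_m\cE'$.

\begin{lem}\label{lem:zeros}
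Let $L$ be left Fredholm.
\begin{enumerate}
\item For every null sequence, $Q_{v_n}$ has a subsequence which converges in
trace norm. The set $\cZ(L)$ is compact.
\item If $Q\in\cZ(L)$ and $\supp Q\subseteq\cE'$, then the restriction of $L$
to $\cE'$ is singular.
\item If $Q\in\cZ(L)$, then $A_0(\supp Q)\subseteq A[\supp Q]$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Let $g(t)=(1-t/c)_+$. Along a null sequence, $v_n-g(L^*L)v_n\to0$. By Lemma
\ref{lem:approx}, for each $\varepsilon>0$ there is a finite rank projection
$P$, independent of the sequence, with
$\limsup\|(1-P)v_n\|\leqslant\varepsilon$. Then
$\limsup\|Q_{v_n}-PQ_{v_n}P\|_1\leqslant2\varepsilon$. So the sequence
$(Q_{v_n})$ and the set $\cZ(L)$ are totally bounded. A diagonal argument shows
that $\cZ(L)$ is closed.

(2) The component of $v_n$ orthogonal to $\cE'$ tends to zero, so the
restriction $L'$ has a null sequence. By Lemma \ref{lem:approx},
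$\|g(L'(s)^*L'(s))\|\geqslant|g(0)|$ for every continuous $g$ supported near
$0$. Thus $0$ is in the spectrum of $L'(s)^*L'(s)$.

(3) Let $P$ be the projection onto $A[\supp Q]^\perp$. For $j\geqslant1$ we
have $\|PA_jv_n\|^2\to\Tr(QA_j^*PA_j)=0$. Since $L(y^{(n)})v_n\to0$, we also
get $PA_0v_n\to0$. Hence $PA_0Q=0$.
\end{proof}

The next lemma is where free products are used.

\begin{lem}\label{lem:onto}
Let $L$ be left Fredholm and let $L(s)$ be surjective. Then there is $b>0$ such
that, for all $y$ near $s$,
\[
L(y)L(y)^*\geqslant b,\qquad\dim_\tau\ker L(y)=\dim_\tau\ker L(s).
\]
\end{lem}

\begin{proof}
Choose $0<b<c/2$ with $L(s)L(s)^*\geqslant2b$. The spectrum of $L(s)^*L(s)$
misses $(0,2b)$. Apply Lemma \ref{lem:approx} to a function supported in
$(0,2b)$ with $g(b)=1$. We obtain a neighborhood $\cO$ on which $b$ is not in
the spectrum of $L(y)^*L(y)$, and hence not in that of $L(y)L(y)^*$.

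Let $s'$ be a copy of $s$ which is free from $y$, and put
\[
y_\theta=\cos\theta\,y+\sin\theta\,s',\qquad0\leqslant\theta\leqslant\pi/2 .
\]
If $y\to s$ strongly, then $(y,s')$ converges strongly to a pair of free copies
of $s$, by \cite{Sko15,Pis16}. The distribution of this pair is invariant under
rotations. By equicontinuity in $\theta$, we conclude that for $y$ near $s$ the
whole path $y_\theta$ lies in $\cO$.

The spectral projections of $LL^*(y_\theta)$ and $L^*L(y_\theta)$ for $[0,b]$
are then norm continuous in $\theta$. The first vanishes at $\theta=\pi/2$, so
it vanishes for all $\theta$. Therefore the second is the projection onto
$\ker L(y_\theta)$. Its trace is constant, since close projections are
unitarily equivalent.
\end{proof}

We need some standard facts about $s$. It acts on the full Fock space
$L^2(\cM)$ by left creation plus left annihilation operators. Let $\Omega$ be
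the vacuum, let $\iota\xi=\xi\otimes\Omega$, and let $T_j$ be the right
annihilation operators. Then $\widehat Y=\iota^*Y\iota$ and
$\|Y\iota\|_{\mathrm{HS}}=\|Y\|_2$. The commutator $[T_j,s_{j'}]$ is
$\delta_{jj'}$ times the projection $\Pi$ onto $\Omega$. So the derivations
$\partial_jY=T_jY-YT_j$ satisfy
\begin{equation}\label{eq:dual}
\partial_jL(s)=\iota A_j\iota^*,\qquad\partial_jL(s)^*=\iota A_j^*\iota^* .
\end{equation}
If $\|Y\|_2<\infty$, let $Y_i$ be the component of $Y$ of degree $i$ in the Fock
space. Then
\begin{equation}\label{eq:haag}
\|Y_i\|\leqslant(i+1)\|Y_i\|_2,\qquad
\sum_j\|\partial_jY\|_{\mathrm{HS}}^2=\sum_ii\,\|Y_i\|_2^2 ,
\end{equation}
where $Y$ is assumed bounded in the second formula. Both statements reduce to
scalar coefficients by summing squares over the entries. The first is
Bo\.zejko's form of Haagerup's inequality \cite{Boz99,Bia97}. The second holds
because the Wick words $U_w$ satisfy
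$\partial_jU_w=\sum_{w=w'jw''}U_{w'}\Pi U_{w''}$, and the operators
$U_{w'}\Pi U_{w''}$ are orthonormal.

The Ornstein--Uhlenbeck maps $\Phi_t$ multiply the component of degree $i$ by
$e^{-ti}$. They are normal, unital and completely positive \cite{Bia97}. By
(\ref{eq:haag}),
\begin{equation}\label{eq:ultra}
\|\Phi_tY\|\leqslant C_t\|Y\|_2\qquad(t>0),
\end{equation}
and $C_t$ does not depend on the coefficient spaces.

\begin{lem}\label{lem:full}
Let $L$ be left Fredholm.
\begin{enumerate}
\item If $L(s)$ has dense range, then $L^*$ is left Fredholm.
\item If $L$ is full, then so is $L^*$, and $L(X)$ is a Fredholm operator of
index $0$ for all matrix tuples $X$ near $s$.
\item Suppose that $L$ is full and has the block form
$\left(\begin{smallmatrix}L_1&*\\0&L_2\end{smallmatrix}\right)$ for orthogonal
decompositions of $\cE$ and $\cF$. If $L_1(s)$ has dense range, then $L_1$ and
$L_2$ are full.
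\end{enumerate}
\end{lem}

\begin{proof}
(1) Put $h=(c-L(s)L(s)^*)_+$. Since $L(s)^*$ is injective, the polar
decomposition and (\ref{eq:finite}) give $\|h\|_2<\infty$. As $h$ is a norm
limit of polynomials in $s$, we have $\|\Phi_th-h\|\leqslant c/4$ for some
$t>0$. By (\ref{eq:ultra}) there is a finite rank projection $K'$ on $\cF$ with
$\|\Phi_t(h-K'hK')\|\leqslant c/4$. Hence $h\leqslant cK'+c/2$, and so
$L(s)L(s)^*+cK'\geqslant c/2$. The row $\widetilde L=(L\ \ K')$, defined on
$\cE\oplus K'\cF$, is therefore surjective at $s$. It is also left Fredholm.
Lemma \ref{lem:onto} gives $L(y)L(y)^*+K'\geqslant b$ near $s$.

(2) The first claim follows from (1). The map $(v,w)\mapsto w$ is injective on
$\ker\widetilde L(s)$. Its image contains the intersection of the ranges of
$K'$ and $\one_{(\varepsilon,\infty)}(|L(s)^*|)$, and
$N_{L(s)^*}(\varepsilon)\to0$ as $\varepsilon\to0$. So
$\dim_\tau\ker\widetilde L(s)=\rank K'$. By Lemma \ref{lem:onto}, for
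$n\times n$ tuples $X$ near $s$ the operator $\widetilde L(X)$ is surjective
and has a kernel of dimension $n\rank K'$. It is a finite rank perturbation of
$(L(X)\ \ 0)$. Hence $L(X)$ has index $0$.

(3) The pencils $L_1$ and $L_2^*$ are restrictions of $L$ and $L^*$, so they
are left Fredholm and injective at $s$. By (2), it remains to show that
$L_2(s)$ is injective. By (\ref{eq:finite}), $L(s)^{-1}$ belongs to the algebra
of $\Tr_\tau$-measurable operators \cite{FK86}. Its lower left block $Y$
satisfies $YL_1(s)=0$, so $Y=0$. The lower right block of $L(s)^{-1}$ is then a
left inverse of $L_2(s)$.
\end{proof}

The following lemma produces zero blocks. For exact kernels of finite pencils,
the commutator argument at its beginning is that of Linnell \cite{Lin93} and of
Mai, Speicher and Yin \cite{MSY18}. The second part of the proof shows that a
square integrable left inverse is bounded. For rational functions of $s$, this
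phenomenon is a theorem of Miyagawa \cite{Miy26}.

\begin{lem}\label{lem:key}
Let $L$ be left Fredholm, and let $p$ and $q$ be the projections onto
$\ker L(s)$ and $\ker L(s)^*$. Then $\widehat qA_j\widehat p=0$ for
$j\geqslant1$. If $L$ is singular, there is $Q\in\cZ(L)$ with
$\widehat qA_jQ=0$ for all $j\geqslant1$.
\end{lem}

\begin{proof}
Write $L$ for $L(s)$. By (\ref{eq:dual}) and $qL=0$, we have
\[
q\,\iota A_j\iota^*=qT_jL .
\]
Multiplying by $\iota^*$ on the left and by $p\iota$ on the right gives the
first claim. For $t>0$ put
\[
G=(L^*L+t)^{-1},\qquad e=\one_{[0,c)}(L^*L),\qquad Z_t=\Tr_\tau(eG).
\]
Since $\|LG^{1/2}\|\leqslant1$, the same identity gives
$\|\widehat q^{\,1/2}A_j\widehat GA_j^*\widehat q^{\,1/2}\|\leqslant1$. Suppose
that $Z_t\to\infty$ as $t\to0$. We have $\Tr_\tau(eGL^*L)\leqslant\rank K$, so
$\widehat{eG}/Z_t$ has a limit point $Q\in\cZ(L)$. It satisfies
$\widehat qA_jQ=0$.

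Since $Z_t$ is monotone in $t$, it remains to show that $L$ is bounded below if
$Z_t$ is bounded. In what follows, $C$ denotes constants independent of $t$.
Put $R=GL^*$ and $g=KGK$. From $RR^*\leqslant G\leqslant eG+1/c$ we get
\[
\Tr_\tau g\leqslant C,\qquad\|KR\|_2\leqslant C,\qquad\|\iota^*R\|\leqslant C .
\]
By (\ref{eq:fred}), $c\|KG\|_2^2\leqslant\|KR\|_2^2+\|g\|_2^2$. The Leibniz
rule and (\ref{eq:dual}) give
\begin{align*}
\partial_jG&=-G\iota A_j^*\iota^*R^*-R\iota A_j\iota^*G,\\
\partial_jR&=G\iota A_j^*\iota^*(1-LGL^*)-R\iota A_j\iota^*R .
\end{align*}
The first formula yields
$\|\partial_jg\|_{\mathrm{HS}}\leqslant C\|KG\|_2\|KR\|_2\leqslant C(1+\|g\|_2)$.
By (\ref{eq:haag}) we also have
$\|g_i\|_2^2\leqslant\|g_i\|\Tr_\tau g\leqslant C(i+1)\|g_i\|_2$. We use this
for $i<i_0$ and the second formula in (\ref{eq:haag}) for $i\geqslant i_0$:
\[
\|g\|_2^2\leqslant Ci_0^3+\frac C{i_0}(1+\|g\|_2^2).
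\]
Taking $i_0$ large shows that $\|g\|_2$ is bounded, and hence so is $\|KG\|_2$.
The formula for $\partial_jR$ now gives
$\|\partial_j(KR)\|_{\mathrm{HS}}\leqslant C$.

Let $W$ be a weak limit point of $KR$ in $L^2$ as $t\to0$. Since $KRL=K-tKG$,
we have
\[
WL=K,\qquad\sum_ii\,\|W_i\|_2^2<\infty .
\]
For $i\geqslant1$ consider $B_i=W_{\leqslant i}L-K=-W_{>i}L$. Multiplication by
$L$ changes degrees by at most one. So the only components of $B_i$ are
$-(W_{i+1}L)_i$ and $(W_iL)_{i+1}$. By (\ref{eq:haag}),
\[
\|B_i\|\leqslant C\,i\,(\|W_i\|_2+\|W_{i+1}\|_2).
\]
Thus $\sum_i\|B_i\|^2/i<\infty$, and $\|B_i\|\leqslant\sqrt c/2$ for some $i$.
The operator $W_{\leqslant i}$ is bounded. For every vector $v$,
\[
\sqrt c\,\|v\|\leqslant\|Lv\|+\|Kv\|
\leqslant(1+\|W_{\leqslant i}\|)\|Lv\|+\tfrac12\sqrt c\,\|v\| .
\]
Hence $L$ is bounded below.
\end{proof}

Next we show that every zero carries a definite amount of spectral mass.

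\begin{lem}\label{lem:mass}
For all $C_0,\eta>0$ there is $\gamma>0$ such that
$N_{L(s)}(\eta)\geqslant\gamma$ for every singular pencil $L$ with
$\|A_j\|\leqslant C_0$, $0\leqslant j\leqslant m$.
\end{lem}

\begin{proof}
The operator $h=(1-L(s)^*L(s)/\eta^2)_+$ has norm $1$. It lies within $1/8$ of
a polynomial in $s$ whose degree and coefficients are bounded in terms of
$C_0,\eta,m$. Hence $\|\Phi_th-h\|\leqslant1/2$ for some $t>0$ depending only
on these numbers. By (\ref{eq:ultra}),
$N_{L(s)}(\eta)\geqslant\|h\|_2^2\geqslant(2C_t)^{-2}$.
\end{proof}

We can now say what it means to have only simple zeros.

\begin{defn}
A full pencil $L$ is \emph{non-degenerate} if there are no $Q\in\cZ(L)$ and
$Q'\in\cZ(L^*)$ such that $Q'A_jQ=0$ for all $j\geqslant1$.
\end{defn}

\begin{thm}\label{thm:triang}
Let $L$ be a full pencil. There are finite orthogonal decompositions
$\cE=\bigoplus_i\cE_i$ and $\cF=\bigoplus_i\cF_i$ for which $L$ is block upper
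triangular and all diagonal blocks $L_i$ are full and non-degenerate.
\end{thm}

\begin{proof}
Consider all finite triangular decompositions with full diagonal blocks. The
trivial decomposition is one of them. We first show that the number $\ell$ of
singular diagonal blocks is bounded.

Choose $b>0$ with $N_{L(s)^*}(b)<\infty$. Let $\gamma$ be given by Lemma
\ref{lem:mass} for $C_0=\max_j\|A_j\|$ and $\eta=(2+1/b)^{-1}$. Choose
$0<\varepsilon<b$ with $N_{L(s)^*}(\varepsilon)\leqslant\gamma/2$. Cutting the
spectrum of $|L(s)^*|$ at $b$ and $\varepsilon$, we write
\[
L(s)^{-1}=B+R+R',
\]
where $\|B\|\leqslant1/b$, $\|R\|_2<\infty$, and the support of $R'$ has trace
at most $\gamma/2$. Let $e_i$ and $f_i$ be the projections onto $\cE_i$ and
$\cF_i$. Each $L_i(s)$ has a measurable inverse, so triangularity gives
$L_i(s)^{-1}=e_iL(s)^{-1}f_i$. The function
$\lambda_t(Y)=\Tr_\tau\one_{(t,\infty)}(|Y|)$ satisfies
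$\lambda_{t+t'}(Y+Y')\leqslant\lambda_t(Y)+\lambda_{t'}(Y')$; see \cite{FK86}.
For a singular block we obtain
\[
\gamma\leqslant\lambda_{1+1/b}(L_i(s)^{-1})\leqslant\|e_iRf_i\|_2^2+\gamma/2 .
\]
Summing over the singular blocks gives $\ell\leqslant2\|R\|_2^2/\gamma$.

Take a decomposition with $\ell$ maximal. A degenerate block is singular by
Lemma \ref{lem:zeros}(2). So it suffices to split any degenerate full pencil
into two singular full blocks, since this contradicts maximality. We call the
pencil $L$ again, and take $Q\in\cZ(L)$ and $Q'\in\cZ(L^*)$ with $Q'A_jQ=0$ for
$j\geqslant1$.

Consider the closed subspaces of $\supp Q$ which contain the support of some
element of $\cZ(L)$. Since $\cZ(L)$ is compact, the intersection of a chain of
such subspaces is again one. By Zorn's lemma there is a minimal one, $\cE_1$.
Every element of $\cZ(L)$ supported in $\cE_1$ has support equal to $\cE_1$.
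Put $\cF_1=A[\cE_1]$. By Lemma \ref{lem:zeros}, all coefficients map $\cE_1$
into $\cF_1$, and
\[
L=\begin{pmatrix}L_1&*\\0&L_2\end{pmatrix}
\]
with $L_1$ singular. Let $q$ be the projection onto $\ker L_1(s)^*$. By Lemma
\ref{lem:key} there is $Q_1\in\cZ(L_1)\subseteq\cZ(L)$ with
$\widehat qA_jQ_1=0$ for $j\geqslant1$. As $\supp Q_1=\cE_1$, the operator
$\widehat q$ vanishes on $\cF_1$, and so $q=0$. By Lemma \ref{lem:full}(3),
$L_1$ and $L_2$ are full.

Finally, $Q'$ vanishes on $\cF_1$. Lemma \ref{lem:zeros}(2), applied to $L^*$,
shows that $L_2^*$ is singular. Since $L_2(s)$ is injective and has dense
range, $L_2$ is singular too.
\end{proof}

The same lemmas determine the kernel of a holomorphic matrix. The \emph{rank} of
a matrix over $\cU$ is the value of $\Tr_\tau$ on its range projection. The
integrality below is of the kind studied in \cite{SS15,MSY18,AMTS26,BMM26}. As
in \cite{BMM26}, the proof finds the relevant projection in a
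$\text{C}^*$-algebra, and its last step follows \cite{HST06}.

\begin{thm}\label{thm:rank}
Let $F$ be a matrix of functions holomorphic at $s$. Then the rank $d$ of
$F(s)$ is an integer, and $\rank F(X)\leqslant dn$ for all $n\times n$ tuples
$X$ near $s$.
\end{thm}

\begin{proof}
Let $L$ be the pencil of Lemma \ref{lem:lin}, let $p$ be the projection onto
$\ker L(s)$, and put $d_0=\Tr_\tau p=\dim_\tau\ker F(s)$. We may assume
$d_0>0$. Then $\widehat p/d_0\in\cZ(L)$. By Lemma \ref{lem:zeros}(3), $L$
restricts to a pencil $L_1$ from $\cE_1=\supp\widehat p$ to $\cF_1=A[\cE_1]$.
The kernel projection of $L_1(s)$ is still $p$.

By the first claim of Lemma \ref{lem:key} and the definition of $\cF_1$, the
operator $L_1(s)$ has dense range. So $L_1^*$ is left Fredholm by Lemma
\ref{lem:full}(1). If $L_1^*$ were singular, Lemma \ref{lem:key} would give a
density operator $Q'$ on $\cF_1$ with $\widehat pA_j^*Q'=0$ for $j\geqslant1$.
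Such a $Q'$ vanishes on $\cF_1$, which is impossible. Hence $L_1(s)$ is
surjective.

By Lemma \ref{lem:onto}, $\ker L_1(X)$ has dimension $d_0n$ for $X$ near $s$.
So $\ker F(X)$ has dimension at least $d_0n$. By \cite{HT05}, such tuples $X$
exist for all large $n$. Thus $d_0n$ and $d_0(n+1)$ are both integers, and so
is $d_0$.
\end{proof}

In particular, a holomorphic function which vanishes at $s$ vanishes exactly on
all Hermitian matrix tuples near $s$.

Meromorphic expressions reduce to holomorphic matrices. Every matrix-valued
rational expression has a linear representation, valid on its domain in any
unital algebra; see \cite{HMS18} and \cite[Theorem 4]{CMMPY}. Substitute
holomorphic functions for the variables. For every meromorphic expression $r$,
we get a square holomorphic matrix $F$ and constant matrices $u,v$ with the
following property: wherever $r$ is defined, over $\cU$ or over $M_n(\C)$, the
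matrix $F$ is invertible and
\begin{equation}\label{eq:rep}
r=uF^{-1}v .
\end{equation}
The rank of $r(s)$ is the rank of
$\left(\begin{smallmatrix}0&u\\v&F(s)\end{smallmatrix}\right)$ minus that of
$F(s)$, so it is an integer. Hence every non-zero scalar value $r(s)$ is
invertible in $\cU$.

\section{Convergence of the determinant and eigenvalues for meromorphic
expressions}

In this section we fix a smooth model and often write $X$ for $X^{(n)}$.
Constants never depend on $n$ or $\eta$. Every neighborhood $\cO$ of $s$ has a
\emph{cutoff}. This is a function $0\leqslant\chi\leqslant1$ on Hermitian
tuples which has compact support inside $\cO$ for each $n$, equals $1$ on a
smaller neighborhood, and is Lipschitz for the operator norm uniformly in $n$.
To obtain it, compose the finitely many quantities which define $\cO$ with a
Lipschitz bump function and take the product.

We begin with one non-degenerate block. For finite pencils in free variables,
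related estimates are in \cite{MSY18}.

\begin{lem}\label{lem:wegner}
Let $L$ be full and non-degenerate. There are $C,\eta_0>0$ and a neighborhood
$\cO$ of $s$ such that, for $0<\eta\leqslant\eta_0$ and all $n$,
\[
N_{L(s)}(\eta)\leqslant C\eta,\qquad
\mathbb{E}\big[\one_{\{X\in\cO\}}N_{L(X)}(\eta)^2\big]\leqslant C\eta .
\]
\end{lem}

\begin{proof}
Let $e$ and $e'$ be the spectral projections of $|L(s)|$ and $|L(s)^*|$ for
$[0,\eta]$. Both have trace $N=N_{L(s)}(\eta)$, which is finite for small
$\eta$. By (\ref{eq:dual}),
\[
\|(\widehat{e'})^{1/2}A_j\widehat e^{\,1/2}\|
=\|e'(T_jL(s)-L(s)T_j)e\|\leqslant2\eta .
\]
If $N/\eta\to\infty$ along a sequence $\eta\to0$, then limit points of
$\widehat e/N$ and $\widehat{e'}/N$ contradict non-degeneracy. This proves the
first bound.

By Lemma \ref{lem:zeros}(1) and non-degeneracy, there are $\kappa,\eta_0>0$ and
a neighborhood $\cO'$ such that
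\begin{equation}\label{eq:nondeg}
\sum_{j\geqslant1}\Tr(Q_{v'}A_jQ_vA_j^*)\geqslant\kappa
\end{equation}
whenever $X\in\cO'$ and $v,v'$ are unit vectors with
$\|L(X)v\|,\|L(X)^*v'\|\leqslant\eta_0$. Indeed, a sequence of counterexamples
would give null sequences with a degenerate pair of limits. Consider the
self-adjoint pencil
\[
H(X)=\begin{pmatrix}0&L(X)\\L(X)^*&0\end{pmatrix}=B_0+\sum_jB_j\otimes X_j .
\]
We decrease $\eta_0$ and $\cO'$, using (\ref{eq:finite}) and Lemma
\ref{lem:full}(2). Then, for $X\in\cO'$, the spectral projection of $H(X)$ for
$J=[-2\eta_0,2\eta_0]$ has rank at most $Cn$, and $L(X)$ has index $0$. In
particular $N_{L(X)}(\eta)=N_{L(X)^*}(\eta)$ for $\eta\leqslant\eta_0$.

Fix a smooth, odd, non-decreasing function $\vartheta$ with $\vartheta(t)=t/2$
on $[-1,1]$ and $\vartheta=1$ on $[2,\infty)$. Put
$\phi(t)=\vartheta(t/\eta)-\vartheta(t/\eta_0)$. Then $\phi$ is supported in
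$J$, $|\phi|\leqslant1$, and its divided difference satisfies
\begin{equation}\label{eq:divdiff}
\phi^{[1]}(\lambda,\mu)\geqslant
\frac1{2\eta}\one_{[-\eta,\eta]^2}(\lambda,\mu)-C .
\end{equation}
Define a vector field on the $n\times n$ tuples in $\cO'$ by
\[
V_j(X)=(\Tr\otimes\mathrm{id})\big(B_j\,\phi(H(X))\big).
\]
Each $V_j$ is Hermitian, and its (unnormalized) trace norm is at most $Cn$. The
map $X\mapsto\phi(H(X))$ is $C^1$ in operator norm and has bounded rank, so it
is $C^1$ in trace norm.

Let $e_I$ be the spectral projections of $H(X)$, and put
$Q_I=(\mathrm{id}\otimes\Tr)(e_I)$. Let $E$ run over an orthonormal basis of
the Hermitian $n\times n$ matrices, so that $\sum_EEYE=\Tr(Y)1$. The
Daleckii--Krein formula for the derivative of $\phi(H)$ gives
\[
\dv V=\iint_\Sigma\phi^{[1]}\,d\omega,\qquad
\Sigma=(J\times\mathbb{R})\cup(\mathbb{R}\times J),
\]
where $\omega$ is the positive measure on $\Sigma$ with
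\[
\omega(I\times I')=\sum_{j,E}\|e_I(B_j\otimes E)e_{I'}\|_{\mathrm{HS}}^2
=\sum_{j\geqslant1}\Tr(Q_IB_jQ_{I'}B_j).
\]
Since $Q_{\mathbb{R}}=n$ and $\Tr Q_J\leqslant Cn$, the total mass of $\omega$
is at most $Cn^2$. The projection $e_{[-\eta,\eta]}$ is the direct sum of the
spectral projections of $|L(X)^*|$ and $|L(X)|$ for $[0,\eta]$. Summing
(\ref{eq:nondeg}) over orthonormal bases of their ranges gives
$\omega([-\eta,\eta]^2)\geqslant2\kappa n^2N_{L(X)}(\eta)^2$. By
(\ref{eq:divdiff}),
\[
\dv V\geqslant\frac{\kappa n^2}\eta N_{L(X)}(\eta)^2-Cn^2 .
\]

On the other hand, let $\chi$ be a cutoff for $\cO'$. Integration by parts
gives
\[
\mathbb{E}[\chi\dv V]=-\sum_j\int\chi\Tr(V_j\nabla_j\rho_n)\,dX
-\mathbb{E}\langle\nabla\chi,V\rangle .
\]
The first term is at most $Cn^2$, by (\ref{eq:smooth}) and the trace norm bound
on $V_j$. The second is at most $Cn$, since $\chi$ is Lipschitz. Hence
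$\mathbb{E}[\chi N_{L(X)}(\eta)^2]\leqslant C\eta$, and we take for $\cO$ a
neighborhood on which $\chi=1$.
\end{proof}

We write $\sigma_1\geqslant\sigma_2\geqslant\cdots$ for the singular values of
a matrix.

\begin{thm}\label{thm:loj}
Let $F$ be a matrix of functions holomorphic at $s$, let $d$ be the rank of
$F(s)$, and let $(X^{(n)})$ be a smooth model. There are an integer
$\ell\geqslant1$, a constant $C$ and a neighborhood $\cO$ of $s$ such that, for
all $\eta>0$ and all $n$,
\begin{gather*}
\Tr_\tau\one_{(0,\eta]}(|F(s)|)\leqslant C\eta^{1/\ell},\\
\mathbb{E}\Big[\one_{\{X^{(n)}\in\cO\}}\,
\#\{i\leqslant dn:\sigma_i(F(X^{(n)}))\leqslant\eta\}\Big]
\leqslant Cn\,\eta^{1/(2\ell)} .
\end{gather*}
Almost surely, $\rank F(X^{(n)})=dn$ for all large $n$.
\end{thm}

\begin{proof}
It suffices to consider small $\eta$. Suppose first that $F$ is square and
$F(s)$ is injective. As $\cM$ is finite, $F(s)$ has dense range, so the pencil
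$L$ of Lemma \ref{lem:lin} is full. Decompose it by Theorem \ref{thm:triang}.
Let $\ell$ be the number of singular diagonal blocks, or $1$ if there are none.
By Lemma \ref{lem:approx}, the other diagonal blocks are uniformly bounded
below near $s$.

Let $y$ be near $s$. Consider the vectors $v=(v_i)$ such that, for every
singular block, $v_i$ is orthogonal to the range of
$\one_{[0,\eta]}(|L_i(y)|)$. Solving the triangular system from the last row
upwards gives $\|v\|\leqslant C\eta^{-\ell}\|L(y)v\|$ for these vectors.
Together with Lemma \ref{lem:lin}, this shows that
\[
N_{F(y)}(c'\eta^\ell)\leqslant\sum_{L_i\text{ singular}}N_{L_i(y)}(\eta)
\]
for some $c'>0$. Both bounds now follow from Lemma \ref{lem:wegner} and the
Cauchy--Schwarz inequality.

In general, all submatrices of $F(s)$ have integer rank by Theorem
\ref{thm:rank}. So we can choose $d$ columns one after another, each raising
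the rank by one, and then $d$ rows in the same way. The resulting $d\times d$
submatrix is injective at $s$. Passing to a submatrix does not increase
singular values, so both bounds hold for $F$.

Letting $\eta\to0$, we see that $\rank F(X^{(n)})\geqslant dn$ almost surely on
the event $X^{(n)}\in\cO$. Theorem \ref{thm:rank} gives the opposite inequality
near $s$. Almost surely, $X^{(n)}$ lies eventually in any given neighborhood.
\end{proof}

This gives the uniform integrability of the logarithm.

\begin{lem}\label{lem:ui}
Let $F$ be a square matrix of functions holomorphic at $s$, with $F(s)$
injective, and put
\[
I_n(\eta)=\frac1n\sum_i\log^+\frac\eta{\sigma_i(F(X^{(n)}))}.
\]
Then $\lim_{\eta\to0}\limsup_n\mathbb{P}(I_n(\eta)>\varepsilon)=0$ for every
$\varepsilon>0$. For GUE matrices, $\lim_{\eta\to0}\limsup_nI_n(\eta)=0$ almost
surely.
\end{lem}

\begin{proof}
Put $\alpha=1/(2\ell)$. Since $I_n(\eta)=\int_0^\eta N_{F(X)}(t)\,dt/t$,
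Theorem \ref{thm:loj} gives
$\mathbb{E}[\one_{\{X\in\cO\}}I_n(\eta)]\leqslant C\eta^\alpha$. Markov's
inequality proves the first claim.

Now consider GUE matrices. By Theorem \ref{thm:loj} and the Borel--Cantelli
lemma, almost surely all singular values of $F(X)$ exceed $n^{-6\ell}$ for
large $n$. Put $\eta_n=n^{-1/4}$ and
\[
\psi_n(t)=\log^+\frac\eta{\max(t,\eta_n)}+6\ell\,(2-t/\eta_n)_+\log n .
\]
Then $\psi_n(t)\geqslant\log^+(\eta/t)$ for $t\geqslant n^{-6\ell}$. We may
assume that Lemma \ref{lem:lin} holds on $\cO$. Let $\chi$ be a cutoff for
$\cO$, and put $\Psi_n(X)=\chi(X)\,n^{-1}\sum_i\psi_n(\sigma_i(F(X)))$. Almost
surely, $I_n(\eta)\leqslant\Psi_n$ for large $n$. By Theorem \ref{thm:loj},
\[
\mathbb{E}\Psi_n\leqslant C\eta^\alpha+C\eta_n^\alpha\log n .
\]
For $\eta\leqslant1$, the function $\Psi_n$ is Lipschitz with constant
$Cn^{1/4}\log n$ for the operator norm, and hence for the Euclidean norm. The
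GUE coordinates have variance $1/n$. Gaussian concentration bounds the
probability of $\Psi_n>\mathbb{E}\Psi_n+\varepsilon$ by
$\exp(-\varepsilon^2\sqrt n/(C\log^2n))$, which is summable. Thus
$\limsup_nI_n(\eta)\leqslant C\eta^\alpha$ almost surely.
\end{proof}

\begin{proof}[Proof of the main theorem]
Write $r=uF^{-1}v$ as in (\ref{eq:rep}). By Theorem \ref{thm:loj}, the
operators $F(s)^{-1}$ and $r(s)$ lie in $L^p$ for $p<1/\ell$.

(1) We use induction on the expression, and only inverses need an argument.
Suppose that $r'$ satisfies (1) and $r'(s)$ is invertible over $\cU$. Write
$r'=u'F'^{-1}v'$. By the Schur complement formula, the holomorphic matrix
$\left(\begin{smallmatrix}0&u'\\v'&F'\end{smallmatrix}\right)$ is injective at
$s$. By Theorem \ref{thm:loj}, it is almost surely invertible at $X^{(n)}$ for
large $n$. Hence so is $r'(X^{(n)})$.

(2) We first check that $\nu_{r(X^{(n)})}\to\nu_{r(s)}$ weakly almost surely,
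by a rank argument as in \cite{CMMPY}. This step does not use the injectivity
of $r(s)$. Put
\[
r_\varepsilon=u\,\max(F^*F,\varepsilon^2)^{-1}F^*v .
\]
Near $s$ this is a uniform limit of polynomials, so
$\nu_{r_\varepsilon(X^{(n)})}\to\nu_{r_\varepsilon(s)}$. The normalized rank of
$r-r_\varepsilon$ is at most $N_F(\varepsilon)$, so the distribution functions
of $\nu_r$ and $\nu_{r_\varepsilon}$ differ by at most this number. Moreover,
$\limsup_nN_{F(X^{(n)})}(\varepsilon)\leqslant N_{F(s)}(\varepsilon)$, which
tends to $0$ with $\varepsilon$. This proves the weak convergence.

Since $\sigma_i(r)\leqslant\|u\|\|v\|\sigma_i(F^{-1})$, Lemma \ref{lem:ui}
shows that $\log^+$ is uniformly integrable for $\nu_{r(X^{(n)})}$ as
$n\to\infty$. This holds in probability, and almost surely for the GUE. If
$r(s)$ is injective, then $r^{-1}$ is also a meromorphic expression defined at
$s$. So $r(s)^{-1}$ lies in some $L^p$, and $\log^-$ is uniformly integrable as
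well. Therefore $\int\log t\,d\nu_{r(X^{(n)})}(t)$ converges to the finite
number $\log\Delta(r(s))$.

(3) The kernels of $r(s)-z$ for different $z\in\C$ are independent and have
integer dimensions. So $r(s)-z$ is injective for all but at most $k$ values of
$z$. For every other $z$, the proof of (2) shows that
$\nu_{r(X^{(n)})-z}\to\nu_{r(s)-z}$ weakly and that $\log$ is uniformly
integrable for these measures. Girko's Hermitization lemma
\cite[Lemma 4.3]{BC12} states that these two properties, for almost every $z$,
imply the weak convergence of the eigenvalue distribution to a probability
measure $\mu$ with
\[
\int\log|\zeta-z|\,d\mu(\zeta)=\int\log t\,d\nu_{r(s)-z}(t)
\qquad\text{for almost every }z .
\]
The lemma holds both in probability and almost surely. The last identity
identifies $\mu$ with the Brown measure of $r(s)$.
\end{proof}

We end with two remarks.

First, some assumption beyond strong convergence is needed. Take a GUE matrix
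and replace its eigenvalue closest to $0$ by $e^{-n}$. The change tends to zero
in norm, so strong convergence is preserved. But the limit of
$n^{-1}\log|\det|$ drops by $1$. This is the analogue for determinants of the
example at the end of \cite{Yin17}.

Secondly, the free inequality in Theorem \ref{thm:loj} is sharp for
$F=x_1^\ell$, but we do not expect the exponent $1/(2\ell)$ for matrices to be
optimal. Our constants come from compactness, and we have not shown that they
are uniform over the functions $f-\lambda$, $\lambda\in\mathbb{R}$. In
particular, we do not know whether every non-scalar self-adjoint value $f(s)$
of a holomorphic function has an absolutely continuous distribution.

\end{document}
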